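# Worst-Case Joins in One Round of Map-Reduce Without Statistics: The Load Exponent Is an Index Coding Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a multiway join can be computed in a single round of map-reduce when the data may be arbitrarily skewed and the skew is unknown. Take $k$ reducers, relations of $m\ge \mathrm{poly}(k)$ tuples over a large domain, and randomized algorithms that never report a false answer. If mappers treat each tuple separately, the optimal load is $m/k^{1/\beta-o(1)}$, where $\beta$ is the broadcast rate of an index coding instance read off from the query. If each mapper may examine and encode all its tuples, which are assigned to it adversarially, then $\beta$ is replaced by a maximum of finitely many broadcast rates. Neither exponent changes if $k^{o(1)}$ bits of statistics are available to guide the routing. The total work of our reducers is at most of the order of the worst-case optimal serial time plus the communication.

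Conversely, every index coding instance reduces to a query. We also show that it is undecidable whether a join of ternary relations has a given load exponent. For mappers that treat tuples separately, we extend the characterization to arbitrary bounds on relation sizes and degrees.

## 1 Introduction

We study the evaluation of a multiway join in one round of map-reduce. Enumerating the instances of a sample graph or hypergraph is a special case. Afrati, Fotakis, and Ullman [AFU] asked for *mapping schemes*, which assign each input tuple to a set of reducers, that minimize communication and keep the total computation close to that of a serial algorithm. Their schemes build on the Shares algorithm [AU], and their analysis assumes random data.

On skewed data, Shares can overload a reducer. The usual remedy is to find the frequent values, or *heavy hitters*, and announce them to all mappers, but that requires communication before the round begins. We ask what the round can achieve by itself. The answer is given by index coding, the problem of broadcasting to receivers that already know some of the messages.

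### 1.1 Applications

A tuple must be routed without global information if it is sent on as soon as it is produced. This happens when the tuple arrives in a stream or comes from an earlier operator of a pipeline. The same restriction applies when independent sources each contribute part of the data without consulting one another. Our algorithms give guarantees in these settings for every database. Our lower bounds say how much a system gains by stopping to collect statistics.

### 1.2 Measures of Complexity

There are $k$ reducers, and all parties share a random string. Values come from $[n]=\{1,\dots,n\}$, and a *word* has $\lceil\log n\rceil$ bits; logarithms are binary. We consider two kinds of mappers.

1. *Stateless mappers* turn each tuple into a set of key-value pairs, using only the tuple, its relation name, and the random string. These are the mapping schemes of [AFU]. We count the pairs a reducer receives.
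2. *Stateful mappers* see many tuples at once. The input is divided adversarially among at most $k$ mappers, and each sends each reducer an arbitrary bit string computed from all its tuples. We count the words a reducer receives. This is the one-round model of [BKS13, BKS14].

An algorithm has **load** $L$ if it never reports a false answer and, on every input, with probability at least $1/2$, all answers are reported and no reducer receives more than $L$. Its **computation cost** is the total time spent by the reducers.

In the main lower bound we also allow **$s$ bits of statistics**. These form a string $\alpha\in\{0,1\}^s$, computed in any way from the whole database and the random string, and given free to all parties. The ban on false answers applies whatever string $\alpha$ is supplied. It is automatically respected when reducers join the tuples they receive.

### 1.3 Outline of the Paper and Contributions

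We use the following conventions.

1. The query $Q$ is a natural join on a set $V$ of $p$ variables. It has $\ell$ subgoals with distinct relation names. We write $R$ for a subgoal, its relation, and its nonempty set of variables.
2. Each relation has at most $m$ tuples, except in Section 6.
3. The query is fixed, hidden constants may depend on it, and $k$ is sufficiently large.

Section 2 presents the idea for triangles. Section 3 defines two numbers $\gamma(Q)\le\beta(Q)$ through index coding.

Sections 4 and 5 prove the main result. For $m\ge k^{2p+2}$ and $n\ge m^2$, the optimal load is
$$m/k^{1/\beta(Q)-o(1)}\ \text{ with stateless mappers},\qquad m/k^{1/\gamma(Q)-o(1)}\ \text{ with stateful mappers}.$$
With $s\le k$ bits of statistics, our lower bounds fall by a factor of only $O(s+1)$. Section 4 also bounds the computation cost, without assuming random data.

Section 6 treats stateless mappers under arbitrary size and degree bounds.

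Section 7 asks which exponents occur. Every broadcast rate occurs up to a known integer shift. Moreover, no algorithm decides whether $\beta(Q)=p-3$, or whether $\gamma(Q)=p-3$, even when all relations are ternary. Thus, unlike the exponents of [BKS13, KBS], these are not the value of any linear program computable from the query.

### 1.4 Related Work

Lower bounds for mapping schemes were introduced in [ADSU]. Beame, Koutris, and Suciu [BKS13, BKS14] showed that the optimal load on skew-free data is $m/k^{1/\tau^*}$ up to logarithmic factors, where $\tau^*$ is the fractional edge packing number. They also showed that Shares guarantees $O(m/k^{1/p})$ on arbitrary data. When all heavy hitters are known in advance, the optimal load is $m/k^{1/\psi^*}$ up to logarithmic factors [KBS]. Here $\psi^*$ is the largest value of $\tau^*$ obtainable by deleting variables. To our knowledge, the optimal load for general queries without this information has not been determined. For algorithms with several rounds, see [KS, FFK].

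Index coding originates in [BK, BBJK]. We use the broadcast rate and the covering argument of Alon et al. [AHLSW]. Our treatment of encoded messages uses the "known tuples" idea of [BKS13]. The program in Section 6 is analogous to the entropic bound on output size; see [ANS].

Undecidability results for network coding, matroid representations, and index coding appear in [Li, KY, Yas, Chen]. Section 7.2 adapts the partial Dowling geometries of Kühne and Yashfe [KY] and Yashfe's argument for almost entropic polymatroids [Yas]. We give a version that uses only three-element constraints, as ternary queries require.

## 2 Triangles and Merged Cells

Consider $R(X,Y)\bowtie S(Y,Z)\bowtie T(X,Z)$. Shares hashes each variable to $b$ buckets and uses one reducer for each of the $b^3$ *cells* $(i,j,l)$. If all tuples of $R$ have the same $X$-value, some reducer gets at least $m/b=m/k^{1/3}$ of them. However, only $b^2$ reducers get any tuple of $R$ at all.

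In [AFU], cells that are permutations of one another are merged into one reducer. We merge different cells: cell $(i,j,l)$ goes to reducer
$$(i-j,\ j-l)\bmod b.$$
Within one reducer, any one bucket number determines the other two. So even after one value of a tuple has been hashed, the tuple reaches a given reducer with probability only $1/b$. The load stays $O(m/b)$, as Theorem 4.1 confirms, but there are now only $b^2$ reducers. We obtain load $O(m/\sqrt k)$, which is optimal even when the heavy hitters are known [KBS].

The property we used is that, for each subgoal, *the name of the reducer and all but one of the bucket numbers determine the remaining one*. This is the decoding condition of an index code. The reducer's name is the broadcast, and the other bucket numbers are the side information.

## 3 Queries and Index Codes

### 3.1 Broadcast Rates

An *index coding instance* $\mathcal I$ on $V$ is a nonempty list of *demands* $(x,A)$ with $A\subseteq V\setminus\{x\}$. A set $C\subseteq[b]^V$ of cells is a *code* if, for every demand $(x,A)$, any two cells of $C$ that agree on $A$ also agree on $x$.

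Let $\chi(b)$ be the least number of colors in a coloring of $[b]^V$ whose classes are codes. The *broadcast rate* is
$$\mathrm{rate}(\mathcal I)=\inf_{b\ge2}\frac{\log\chi(b)}{\log b}.$$
The function $\chi$ is nondecreasing, and it satisfies $b\le\chi(b)\le b^p$ and $\chi(bb')\le\chi(b)\chi(b')$. Hence the rate lies in $[1,p]$ and agrees with the usual definition, in which $b$ is a power of 2.

**Lemma 3.1.** Let $\mathcal I$ have rate $\beta$.

(a) Every code in $[b]^V$ has at most $b^{p-\beta}$ cells.

(b) The largest $b$ with $\chi(b)\le k$ is at least $k^{1/\beta-o(1)}$. It is $\Omega(k^{1/\beta})$ if the infimum defining the rate is attained.

*Proof.* (a) Let $C$ have density $\delta>0$, with $b\ge2$. Its $t$-th power is a code of density $\delta^t$ over the alphabet $\mathbb Z_b^t$, and so is each translate of that power. With positive probability, $\lceil\delta^{-t}(pt\ln b+1)\rceil$ random translates cover all cells. This number is therefore at least $\chi(b^t)\ge b^{t\beta}$. Take $t$-th roots and let $t\to\infty$.

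(b) Suppose $\chi(b_0)=b_0^{\beta'}$, and let $t$ be largest with $\chi(b_0)^t\le k$. Then $\chi(b_0^t)\le k$ and $b_0^t\ge k^{1/\beta'}/b_0$. We may take $\beta'$ arbitrarily close to $\beta$. ∎

### 3.2 The Two Exponents of a Query

**Definition 3.1.** Let $\mathcal I_Q$ have a demand $(x,R\setminus\{x\})$ for every subgoal $R$ and every $x\in R$. A *selection* $\sigma$ picks one variable $\sigma(R)\in R$ for each subgoal, and $\mathcal I_\sigma$ has only the demands $(\sigma(R),R\setminus\{\sigma(R)\})$. Put
$$\beta(Q)=\mathrm{rate}(\mathcal I_Q),\qquad \gamma(Q)=\max_\sigma\ \mathrm{rate}(\mathcal I_\sigma).$$

Clearly $\gamma\le\beta$. Suppose a set $U$ of variables determines all the others through a chain of demands. Then every code has at most $b^{|U|}$ cells, so
$$\mathrm{rate}(\mathcal I)\ge p-|U|.\tag{1}$$
In each example below, (1) applied to one selection gives the lower bound on $\gamma$.

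**Example 3.1.** For a connected sample graph, $\beta=\gamma=p-1$. Color a cell by the differences of its coordinates. For the lower bound, take $U$ to be the root of a spanning tree.

**Example 3.2.** If there is a subgoal for every $r$-subset of $V$, then $\beta=\gamma=p-r+1$. Color by the cosets of a Reed–Solomon code of dimension $r-1$, and take any $U$ of size $r-1$. The case $r=p-1$ is the Loomis–Whitney join.

**Example 3.3.** For the nested join $R_1(x_1)\bowtie R_2(x_1,x_2)\bowtie\dots\bowtie R_p(x_1,\dots,x_p)$, we have $\beta=\gamma=p$, using $U=\emptyset$. On the other hand $\psi^*=1$, since after any deletion the first remaining variable lies in every remaining subgoal.

Figure 1 compares the exponents. An entry $e$ stands for worst-case load $m/k^{1/e}$.

| Query | Shares | Optimal without statistics | Optimal with heavy hitters [KBS] |
|---|---|---|---|
| Triangle | $3$ | $2$ | $2$ |
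| Cycle of length $p$ | $p$ | $p-1$ | $\lceil 2(p-1)/3\rceil$ |
| Loomis–Whitney | $p$ | $2$ | $2$ |
| Nested | $p$ | $p$ | $1$ |

*Figure 1: Load exponents for one round.*

## 4 Evaluation of Queries by Index Codes

For each variable $v$, let $h_v:[n]\to[b]$ be an independent, fully random function. Write $h(r)$ for the list of buckets of a tuple $r$, and $\pi_R$ for projection onto $R$. Given a coloring of $[b]^V$ with classes $C_1,\dots,C_k$, the *coded scheme* does the following.

1. A tuple $r$ of $R$ is sent to every reducer $j$ with $h(r)\in\pi_R(C_j)$.
2. Reducer $j$ reports the answers $a$ with $h(a)\in C_j$.

Reducer $j$ has all the tuples of these answers, so each answer is reported exactly once.

### 4.1 Load

**Lemma 4.1.** Let $b\le k$, and let $C\subseteq[b]^V$ be a code for the demand $(x,R\setminus\{x\})$. Let $P$ be a set of at most $m$ tuples over $R$, in which each $x$-value occurs at most $m/k^2$ times. Except with probability $e^{-k/3}$, at most $2m/b$ tuples $r\in P$ have $h(r)\in\pi_R(C)$.

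*Proof.* Fix all hash functions except $h_x$. For each tuple, at most one bucket for its $x$-value puts it in $\pi_R(C)$. The contributions of different $x$-values are independent, lie in $[0,m/k^2]$, and have total expectation at most $m/b$. By the Chernoff bound, the failure probability is at most $e^{-k^2/(3b)}\le e^{-k/3}$. ∎

**Theorem 4.1.** Let $m\ge k^{2p+2}$. Then $Q$ can be computed with load $m/k^{1/\beta(Q)-o(1)}$ by stateless mappers, and with load $m/k^{1/\gamma(Q)-o(1)}$ by stateful mappers. Every answer is always reported exactly once, and the load bound fails with probability $O(ke^{-k/3})$.

*Proof.* Given a set $F$ of tuples over $R$, assign types as follows. The *type* of $r\in F$ is the first variable $x\in R$ such that at most $|F|/k^2$ tuples of $F$ have the same $x$-value as $r$. If there is no such variable, call $r$ *heavy* and let its type be the first variable of $R$. Heavy tuples use at most $k^2$ values in each position, so there are at most $k^{2p}$ of them.

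*Stateless mappers.* Take the largest $b$ for which $\mathcal I_Q$ has a coloring with $k$ colors, and run the coded scheme. Note that $b\le k$. For the analysis only, assign types with $F$ equal to the whole relation. Apply Lemma 4.1 to each reducer and to the non-heavy tuples of each type in each relation. The load is at most $\ell(2pm/b+k^{2p})=O(m/b)$.

*Stateful mappers.* Each mapper assigns types within its own fragment $F$ of each relation. Summing over fragments, an $x$-value occurs in at most $m/k^2$ non-heavy tuples of $R$ of type $x$. Also, $R$ has at most $k^{2p+1}\le m/k$ heavy tuples.

Take the largest $b$ for which every $\mathcal I_\sigma$ has a coloring with $k$ colors. For each $\sigma$, run the corresponding coded scheme on the tuples of type $\sigma(R)$ in each $R$. These constantly many schemes share the same $k$ reducers. The types of an answer's tuples determine the unique $\sigma$ that finds it. By Lemma 4.1, the load is $O(m/b)$ words.

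In both cases, Lemma 3.1(b) completes the proof. ∎

By the proof of Lemma 3.1(b), powers of fixed finite colorings suffice to come within any given $\varepsilon$ of the exponent. In Examples 3.1–3.3 the rate $\beta$ is attained, so the load is $O(m/k^{1/\beta})$.

### 4.2 Computation Cost

Let $\rho^*$ be the fractional edge cover number of $Q$. The worst-case optimal serial time is $\Theta(m^{\rho^*})$ [AGM, NPRR]. We regard the colorings as part of the program and charge unit time for hash-table operations.

**Theorem 4.2.** On every database, the algorithms of Theorem 4.1 have computation cost $O(m^{\rho^*}+M)$, where $M=O(km)$ is the total number of tuples communicated.

*Proof.* It suffices to treat one coded scheme. For a cell $z$, let $R_z=\{r\in R:h(r)=\pi_R(z)\}$. Reducer $j$ separates its input into these groups and indexes each group once, in linear time. For each $z\in C_j$, it then joins the groups $R_z$.

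Let $(w_R)$ be an optimal fractional edge cover. Given the indexes, a worst-case optimal join takes time $O(1+\prod_R|R_z|^{w_R})$ [NPRR, NRR]. Every cell is handled by just one reducer, and Friedgut's inequality [Fri] gives
$$\sum_{z\in[b]^V}\prod_R|R_z|^{w_R}\le\prod_R|R|^{w_R}\le m^{\rho^*}.$$
Finally, the number of cells is $b^p\le m$. ∎

Thus the algorithms preserve the worst-case serial cost whenever $k\le m^{\rho^*-1}$. This is the *convertibility* of [AFU], here without the assumption of random input.

## 5 Lower Bounds

We now show that an index code can be extracted from any one-round algorithm.

### 5.1 From Lists to Codes

**Lemma 5.1.** Let $\mathcal I$ have $D$ demands and rate $\beta$. Let $W_v$, $v\in V$, be sets of size $M$. For each $j\in[J]$, each demand $d=(x,A)$, and each $a_A\in\prod_{v\in A}W_v$, let $K_{j,d}(a_A)\subseteq W_x$ be a list of at most $T$ elements, where $T\ge1$. Say that $j$ *covers* $a\in\prod_vW_v$ if $a_x\in K_{j,d}(a_A)$ for every demand $d=(x,A)$. Then the fraction $\delta$ of covered points satisfies
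$$\delta\le 2J\,(4DT/M)^\beta.$$

*Proof.* We may assume $M\ge4DT$. Put $b=\lfloor M/(2DT)\rfloor\ge M/(4DT)$, and choose independent random functions $\phi_v:[b]\to W_v$.

For a cell $z\in[b]^V$, the point $a=(\phi_v(z_v))_v$ is uniform. If it is covered, let $j$ be the first index that covers it. Put $z$ in $C_j$ provided that
$$\phi_x(i)\notin K_{j,d}(a_A)\quad\text{for all demands } d=(x,A)\text{ and all } i\ne z_x.\tag{2}$$
Given $a$, each $\phi_x(i)$ in (2) is uniform. So (2) fails with probability at most $DbT/M\le1/2$. Hence some choice of the functions gives $\sum_j|C_j|\ge\delta b^p/2$.

Each $C_j$ is a code. Indeed, let $z,z'\in C_j$ agree on $A$, where $d=(x,A)$ is a demand. Since $j$ covers the image of $z'$, we have $\phi_x(z'_x)\in K_{j,d}(a_A)$. Condition (2) for $z$ then forces $z'_x=z_x$. By Lemma 3.1(a), $\delta b^p/2\le Jb^{p-\beta}$. ∎

### 5.2 The Hard Databases

**Theorem 5.1.** Let $m\ge k^4$, $n\ge m^2$, and $0\le s\le k$. Every algorithm for $Q$ with $s$ bits of statistics has load
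$$\Omega\!\left(\frac{m}{(s+1)\,k^{1/\beta(Q)}}\right)\text{ with stateless mappers},\qquad \Omega\!\left(\frac{m}{(s+1)\,k^{1/\gamma(Q)}}\right)\text{ with stateful mappers}.$$

*Proof.* In the stateless case let $\mathcal I=\mathcal I_Q$. In the stateful case let $\mathcal I=\mathcal I_\sigma$ for a selection of maximum rate, and give each relation to its own mapper. Let $\mathcal I$ have rate $\beta$ and $D$ demands, each labeled with the subgoal it comes from. Let the load be $L$, and put
$$t=s+1,\qquad N=\lfloor m/(pt)\rfloor,\qquad T=6L+3k.$$

*The input.* Take $pt$ disjoint blocks of $n'=\lfloor n/(pt)\rfloor$ values, one for each pair $(v,i)\in V\times[t]$. Independently for each pair, choose a random $N$-subset $Y_v^i$ of its block and a random element $a_v^i\in Y_v^i$. Write $Y_v=\bigcup_iY_v^i$, $a^i=(a^i_v)_{v\in V}$, and $a_A=(a_v^i)_{v\in A,\,i\in[t]}$.

For each demand $(x,A)$ coming from subgoal $R$, and each $i$, put a *line* into $R$. The line consists of the $N$ tuples that agree with $a^i$ on $A$ and have their $x$-value in $Y_x^i$. Every relation has at most $ptN\le m$ tuples, and $a^1,\dots,a^t$ are all answers.

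Fix the random string and a statistics string $\alpha$. For each reducer $j$ and demand $d=(x,A)$, we shall define a set $K_{j,d}\subseteq Y_x$ with two properties.

* (i) It depends on the input only through $Y_x$ and $a_A$.
* (ii) If reducer $j$ reports $a^i$, then $a_x^i\in K_{j,d}$.

*Lists for stateless mappers.* Among the tuples on the $t$ lines of $d$, take those that send a pair to reducer $j$. Let $K_{j,d}$ be their set of $x$-values. Property (i) is immediate.

For (ii), suppose the tuple $\pi_R(a^i)$ sends nothing to $j$. Deleting it, while keeping $\alpha$, leaves the reducer's view unchanged, so the reducer would report a false answer. Also, $|K_{j,d}|\le L\le T$ in every run that respects the load.

*Lists for stateful mappers.* Here $R$ is determined by $Y_x$ and $a_A$. With $a_A$ fixed, let $\mu$ be the message that its mapper sends to $j$. Let $K_{j,d}=K(\mu)$ be the intersection of all possible sets $Y_x$ that produce the message $\mu$. Again (i) holds.

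If $a_x^i\notin K(\mu)$, we can replace $R$ alone by a relation that omits $\pi_R(a^i)$ and produces the same message. So the reducer cannot report $a^i$, which proves (ii).

These lists are rarely long. The set $Y_x$ is independent of $a_A$. A message $\mu$ is sent only if $K(\mu)\subseteq Y_x$, an event of probability at most $(N/n')^{|K(\mu)|}$. We have $N/n'\le2/\sqrt n\le n^{-1/3}$, and there are at most $2n^{2L}$ messages of at most $L$ words. Take a union bound over these messages and over $\alpha$, $j$, and $R$. The probability that some such message is sent and has a list longer than $T$ is at most
$$2^s\,k\,\ell\cdot 2n^{2L}\cdot n^{-T/3}=2^{s+1}k\,\ell\,n^{-k}\le 1/4.$$

*Extracting a code.* In either model, with probability at least $1/4$, all the $a^i$ are reported and all lists for the actual statistics string have size at most $T$. By averaging, we can fix the random string, the sets $Y_v^i$, and one string $\alpha$ so that this happens, with that $\alpha$, for at least a $2^{-s-2}$ fraction of the choices of $(a^1,\dots,a^t)$. Each $K_{j,d}$ is now a function of $a_A$ alone. Replace lists longer than $T$ by the empty list.

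Apply Lemma 5.1 with $W_v=Y_v^1\times\dots\times Y_v^t$. The indices are the sequences $(j_1,\dots,j_t)\in[k]^t$, and the corresponding lists are
$$\prod_{i=1}^t\bigl(K_{j_i,d}\cap Y_x^i\bigr).$$
By (ii), each successful choice is covered by a sequence of reducers reporting $a^1,\dots,a^t$. Therefore
$$2^{-t-1}\le 2k^t\bigl(4D\,T^t/N^t\bigr)^\beta.$$
Taking $t$-th roots gives $k(T/N)^\beta\ge\frac18(4D)^{-\beta}$. Since $\beta\ge1$,
$$6L+3k=T\ge\frac{N}{32D\,k^{1/\beta}}=\Omega\!\left(\frac m{t\,k^{1/\beta}}\right).$$
The right side is $\Omega(k^2)$, so the term $3k$ is negligible. ∎

Theorems 4.1 and 5.1 together give the main result.

**Example 5.1.** For the nested join, [KBS] achieve load $m/k^{1-o(1)}$ using a list of $O(k)$ heavy hitters. Under the hypotheses of Theorem 5.1, that load requires $k^{1-1/p-o(1)}$ bits of statistics, whatever form they take.

*Remark.* The stateless bounds also hold for enumerating a sample hypergraph in one unlabeled data hypergraph. For the upper bound, let each relation contain all orderings of the data edges of the right size. As in [AFU], report only injective answers that are lexicographically first under the automorphisms of the sample. For the lower bound, replace $m$ by $\lfloor m/\ell\rfloor$ and read each tuple as an edge. The blocks are disjoint, so the proof is unchanged.

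## 6 Relations of Different Sizes and Bounded Degree

In this section the mappers are stateless. For each subgoal $R$ and each $X\subsetneq R$, we are given an integer $\Delta_{R,X}\ge1$. A database *obeys* $\Delta$ if at most $\Delta_{R,X}$ tuples of $R$ have any given values on $X$. The case $X=\emptyset$ bounds the size of $R$. We may assume that $\Delta_{R,X}$ does not increase when $X$ grows.

A set function $f$ on $V$ is *almost entropic* if it is a limit of functions $A\mapsto H((\xi_v)_{v\in A})$, where the $\xi_v$ are finitely valued random variables. Such functions are monotone and submodular, and they form a closed convex cone [Yeu].

For a real vector $\lambda=(\lambda_{R,X})$, let $\theta(\lambda)$ be the infimum of
$$\sum_{v\in V}c_v-f(V)$$
over almost entropic $f$ and real numbers $c_v\ge f(v)$, subject to
$$\sum_{v\in R\setminus X}c_v-\bigl(f(R)-f(X)\bigr)\ge\lambda_{R,X}\qquad\text{for all }R\text{ and }X\subsetneq R.\tag{3}$$
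Here $c_v$ is the logarithm of the number of buckets for $v$, and $f$ describes the cells given to one reducer. Setting $f=0$ gives the linear program for Shares.

We have $\theta(a\lambda)=a\theta(\lambda)$ for $a>0$. Raising every $\lambda_{R,X}$ by $\eta\ge0$ raises $\theta$ by at most $p\eta$, since we can add $\eta$ to every $c_v$.

**Theorem 6.1.** Let $L\ge1$.

(a) Suppose $n\ge C\max_R\Delta_{R,\emptyset}^2$, for a sufficiently large constant $C$. A stateless algorithm with load $L$ on the databases obeying $\Delta$ needs $\Omega(2^{\theta(\lambda)})$ reducers, where $\lambda_{R,X}=\log(\Delta_{R,X}/L)$.

(b) Fix $\lambda$ and $\varepsilon>0$, and let $u$ be sufficiently large. If $\Delta_{R,X}\le Lu^{\lambda_{R,X}}$ for all $R,X$, then a stateless algorithm with $O(u^{\theta(\lambda)+\varepsilon})$ reducers has load $O(L\log^pu)$ on the databases obeying $\Delta$.

So when $\Delta_{R,X}=Lu^{\lambda_{R,X}}$, the number of reducers required is $u^{\theta(\lambda)+o(1)}$, up to a polylogarithmic factor in the load.

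*Proof.* (a) Give each variable its own block of $n'=\lfloor n/p\rfloor$ values. All tuples below take their values from these blocks. Choose a uniform point $a$, and put $\pi_R(a)$ into each $R$. For each $X\subsetneq R$, add
$$d_{R,X}=\lfloor\Delta_{R,X}/2^{p+1}\rfloor$$
independent uniform tuples that agree with $a$ on $X$.

With probability at least $0.9$, all values drawn are distinct. In that case two tuples of $R$ agree on $X$ only if both agree there with $a$. The number of such tuples is $1+\sum_{X'\supseteq X}d_{R,X'}\le\Delta_{R,X}$, so the database obeys $\Delta$. Hence, with probability at least $0.45$, the values are distinct and the algorithm reports $a$ within load $L$.

Given the random string, say that reducer $j$ *suits* $a$ if:

* it would receive every tuple $\pi_R(a)$, and
* whenever $d_{R,X}>0$, it would receive at most a $100L/d_{R,X}$ fraction of the possible tuples over $R$ that agree with $a$ on $X$.

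Suppose no reducer suits $a$. If none meets the first condition, then $a$ is not reported, by the deletion argument of Theorem 5.1. Otherwise fix one that does. For some $(R,X)$, the number of added tuples it receives is binomial with mean above $100L$. By Chebyshev's inequality, this number is at most $L$ with probability below $0.02$. It follows that some reducer suits $a$ with probability at least $1/3$.

Fix a random string and a reducer that suits a set of density at least $1/(3k)$. Let $f$ be the entropy function of a uniform point of that set, and let $c_v=\log n'$. The objective is at most $\log(3k)$.

If $d_{R,X}>0$, the left side of (3) is at least $\log(d_{R,X}/(100L))=\lambda_{R,X}-O(1)$. If $d_{R,X}=0$, it is nonnegative, while $\lambda_{R,X}\le p+1$. Thus $\theta(\lambda)\le\log k+O(1)$.

(b) Approximate a nearly optimal $f$ by an entropy function $H$, and raise the $c_v$ slightly. For a small fixed $\eta\in(0,\varepsilon/4]$, we may then assume that $c_v\ge H(v)+\eta$, that (3) holds with slack $2\eta$, and that the objective is at most $\theta(\lambda)+\varepsilon/2$.

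Take $t=\lceil\log u\rceil$ independent samples of the underlying random variables. Let $Z$ consist of the outcomes whose projection onto each $A\subseteq V$ has probability within a factor $2^{t\eta}$ of $2^{-tH(A)}$. By the law of large numbers, $Z$ has probability at least $1/2$. Consequently:

* $|Z|\ge2^{t(H(V)-\eta)-1}$;
* $|\pi_v(Z)|\le b_v:=\lceil2^{tc_v}\rceil$;
* each point of $\pi_X(Z)$ extends to at most $2^{t(H(R)-H(X)+2\eta)}$ points of $\pi_R(Z)$.

Embed $Z$ coordinatewise in $\prod_v\mathbb Z_{b_v}$. As in Lemma 3.1, this group is covered by
$$k=O\Bigl(t\prod_vb_v\,/\,|Z|\Bigr)=O(u^{\theta(\lambda)+\varepsilon})$$
translates of $Z$. Color each cell by the first translate containing it, and run the coded scheme with $b_v$ buckets for $v$. By (3), a tuple whose buckets on $X$ are fixed reaches a given reducer with probability at most $2^{-t\lambda_{R,X}}=O(L/\Delta_{R,X})$.

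Let $B$ count the tuples of $R$ at one reducer. Expand $\mathbb E[B^q]$ as a sum over sequences $r_1,\dots,r_q$ of tuples. Given $r_1,\dots,r_{i-1}$, classify $r_i$ by the set $X$ of variables on which its value has already occurred.

For $X\ne R$ there are at most $q^p\Delta_{R,X}$ choices of $r_i$. Given the earlier hash values, each reaches the reducer with probability $O(L/\Delta_{R,X})$. For $X=R$ there are at most $q^p$ choices. Therefore $\mathbb E[B^q]\le(C'q^pL)^q$ for a constant $C'$.

Take $q=\lceil\log(2k\ell)\rceil=O(\log u)$. Markov's inequality gives $\Pr[B>2C'q^pL]\le1/(2k\ell)$, and a union bound completes the proof. ∎

## 7 Which Exponents Occur

### 7.1 Arbitrary Index Coding Instances

The instances $\mathcal I_Q$ look special, since every variable of a subgoal is demanded from all the others. Nevertheless, they capture the general problem.

**Theorem 7.1.** From any instance $\mathcal I$ with $D$ demands, one can construct in polynomial time a query $Q$ with $\beta(Q)=\gamma(Q)=\mathrm{rate}(\mathcal I)+D$.

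*Proof.* Discard variables that occur in no demand, and let $V_0$ be the rest. For each demand $d=(x,A)$, introduce a variable $y_d$ and two subgoals, $A\cup\{y_d\}$ and $A\cup\{y_d,x\}$.

Color a cell by its color for $\mathcal I$, together with the $D$ numbers $y_d-\sum_{v\in A}v\bmod b$, where variables stand for their buckets. The $d$-th number determines each member of $A\cup\{y_d\}$ from the others. The color for $\mathcal I$ determines $x$ from $A$. Hence $\beta(Q)\le\mathrm{rate}(\mathcal I)+D$.

Now let $\sigma$ select $y_d$ in the first subgoal and $x$ in the second. In a code for $\mathcal I_\sigma$, the set $A$ determines $y_d$ and then $x$. So the code projects injectively onto a code for $\mathcal I$. By Lemma 3.1(a), it contains at most $b^{|V_0|-\mathrm{rate}(\mathcal I)}$ of the $b^{|V_0|+D}$ cells. Hence $\gamma(Q)\ge\mathrm{rate}(\mathcal I)+D$. ∎

**Example 7.1.** The instance in which each node of a 5-cycle is demanded from its two neighbors has rate $5/2$ [BKL]. It yields a query with ten variables whose optimal load is $m/k^{2/15-o(1)}$.

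### 7.2 Undecidability for Ternary Relations

**Theorem 7.2.** No algorithm decides, given a query with only ternary subgoals, whether $\beta(Q)=p-3$. The same holds for $\gamma(Q)$.

We reduce from the word problem for groups. In this subsection $s,t,u$ denote letters.

A *triangular presentation* consists of a finite set $S$ of letters, an involution $s\mapsto s^{-1}$, a letter $e=e^{-1}$, and a set of triples in $S^3$ called *relators*. The relators include all $(s,s^{-1},e)$. They are closed under cyclic shifts and under $(s,t,u)\mapsto(u^{-1},t^{-1},s^{-1})$.

For a relator $(s,t,u)$, a *contraction* replaces adjacent letters $st$ in a word by $u^{-1}$. An *expansion* does the reverse. Nonempty words modulo these moves form a group $\Gamma$ with identity $e$. Any finitely presented group, with a given word, can effectively be put in this form so that the word becomes a letter $w$ different from the letter $e$. It suffices to add a letter for each prefix of the word and of each defining relation.

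The query $Q_w$ has variables $X_1,X_2,X_3$, and *arrows* $s_{ij}$ for $s\in S$ and distinct $i,j\in[3]$. We identify $s_{ji}$ with $(s^{-1})_{ij}$. The subgoals are:

1. $\{X_i,X_j,s_{ij}\}$ for every arrow;
2. $\{s_{ij},t_{jl},u_{li}\}$ for every relator $(s,t,u)$ and all distinct $i,j,l$;
3. $\{X_1,e_{12},w_{12}\}$.

By (1), $\beta(Q_w)\ge p-3$.

**Lemma 7.1.** If some homomorphism from $\Gamma$ to a solvable group $\Lambda$ sends $w$ to an element of infinite order, then $\beta(Q_w)=p-3$.

*Proof.* Let letters act on $\Lambda$ by right multiplication by their images. Solvable groups are amenable. So for every $\varepsilon>0$ there is a finite nonempty $F\subseteq\Lambda$ whose boundary
$$\partial F=\{g\in F: gs\notin F\text{ for some }s\in S\}$$
has size at most $\varepsilon|F|$.

Use the alphabet $\{0,1\}^F$, and arrange the bits of a cell on a multigraph with nodes $[3]\times\Lambda$. Each arrow $s_{ij}$ has its own edges, joining $(i,g)$ to $(j,gs)$. Bit $g$ of $X_i$ sits on node $(i,g)$. For $i<j$, bit $g$ of $s_{ij}$ sits on its edge at $(i,g)$. An edge is *inner* if both its ends lie in $[3]\times F$.

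The color of a cell lists, for each inner edge, the parity of its bit and the bits at its two ends. It also lists all bits at positions in $\partial F$. Its length is at most $(p-3+p\varepsilon)|F|$. We check that a demanded bit at a position $g\notin\partial F$ can be recovered. Note that all neighbors of $(i,g)$ lie in $[3]\times F$.

In a subgoal of type 1, the parity of one inner edge gives the bit.

In a subgoal of type 2, since $stu=1$ in $\Lambda$, the wanted edge lies in a triangle with edges of the other two arrows. All three edges are inner, and the sum of their parities is the sum of their bits.

In the subgoal of type 3, $X_1$ and either arrow give $X_2$, and hence the other arrow. It remains to recover $X_1$ from $e_{12}$ and $w_{12}$. The path $(1,g),(2,gw),(1,gw)$ gives the sum of bits $g$ and $gw$ of $X_1$. The elements $g,gw,gw^2,\dots$ are distinct, so this sequence reaches $\partial F$, where the bit is listed. Working backwards gives bit $g$. ∎

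For the converse, let $f$ be almost entropic on a finite set $E$. Call $f(A)$ the *rank* of $A$, and put
$$\mathrm{cl}(A)=\{x:f(A\cup\{x\})=f(A)\}.$$
By submodularity, this is a closure operator that preserves rank. Call a triple *tight* if each member is in the closure of the other two. We use two known facts.

**Copy lemma** ([Yas, Lemma 16]). For disjoint $B,C\subseteq E$, the function $f$ has an almost entropic extension to $E\cup C'$, where $C'$ is a new copy of $C$, with the following properties. Replacing $C$ by $C'$ preserves all ranks on $B\cup C$. For each $A\subseteq C'$, we have $f(A\cup E)-f(E)=f(A\cup B)-f(B)$.

**Three-line theorem** ([Yas, Theorem 15]). Let $P_0,P_1,P_2$ be disjoint pairs. Suppose that on these six elements $f$ is the rank function of the rank-4 matroid whose circuits are the three sets $P_i\cup P_j$, $i\ne j$. Then $f$ has an almost entropic extension by an element $d$ of rank 1 such that every $P_i\cup\{d\}$ is tight.

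A *frame of order $N$* in $f$ consists of elements $X_i$ and $s_{ij}=(s^{-1})_{ji}$, with indices in $[N]$, such that each has rank at most 1, $f(X_1,\dots,X_N)=N$, and all triples of types 1 and 2 are tight.

Suppose a set $A$ of arrows in a frame forms a connected graph on an index set $U$. Then for every $i\in U$,
$$\{X_j:j\in U\}\subseteq\mathrm{cl}(A\cup\{X_i\}),\qquad\text{and hence}\qquad f(A)\ge|U|-1.\tag{4}$$

**Lemma 7.2.** A frame of order $N\ge3$ extends to a frame of order $N+1$ in some almost entropic extension of $f$.

*Proof.* Write $N'=N+1$. Apply the copy lemma with $C$ the frame elements that involve index $N$, and $B$ the other frame elements. Name the copies using index $N'$. Since $B\subseteq\mathrm{cl}(X_1,\dots,X_{N-1})$, the element $X_{N'}$ raises the rank of $B$ by 1, and so raises the rank of $E$ by 1. Thus $f(X_1,\dots,X_{N'})=N'$. All frame conditions that do not involve both $N$ and $N'$ now hold.

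Next we construct the arrow $s_{NN'}$ for each $s$. Take
$$P_0=\{X_N,X_{N'}\},\qquad P_1=\{s_{N1},e_{1N'}\},\qquad P_2=\{s_{N2},e_{2N'}\}.$$
These six elements lie in $\mathrm{cl}(X_1,X_2,X_N,X_{N'})$. Any four of them that meet all three pairs contain one whole pair, and their closure contains these four $X$'s by the triples of type 1. Such a set therefore has rank 4. Every set of at most three of the six elements is contained in such a set, so its rank equals its size.

For $j=1,2$, the set $P_0\cup P_j$ lies in $\mathrm{cl}(X_N,X_{N'},X_j)$. The relators $(s,e,s^{-1})$ and $(e,e,e)$ put $P_1\cup P_2$ in $\mathrm{cl}(s_{N1},e_{1N'},e_{12})$. Hence each $P_i\cup P_j$ has rank 3, and the three-line theorem applies. Let $s_{NN'}$ be the new element. Its triple of type 1 is tight.

It remains to check the new triples of type 2. By the symmetries of the relators, each has the form $Z=\{s_{NN'},t_{N'i},u_{iN}\}$ for a relator $(s,t,u)$. Choose $j\in\{1,2\}\setminus\{i\}$, and put
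$$A=\{s_{Nj},e_{jN'},t_{ji}\},\qquad A'=\{X_N,X_{N'},X_i\}.$$
The three members of $Z$ lie in $\mathrm{cl}(A)$, respectively by construction, by the relator $(e,t,t^{-1})$ on indices $(N',j,i)$, and by the relator $(s,t,u)$ on indices $(N,j,i)$. Also $Z\subseteq\mathrm{cl}(A')$, and $X_j\in\mathrm{cl}(A\cup A')$. By submodularity,
$$f(Z)\le f(A)+f(A')-f(A\cup A')\le3+3-4=2.$$
By (4), any two members of $Z$ have rank 2. So $Z$ is tight. ∎

**Lemma 7.3.** If $w=e$ in $\Gamma$, then $\beta(Q_w)>p-3$.

*Proof.* Suppose $\beta(Q_w)=p-3$. For each $\varepsilon>0$, some alphabet $[b]$ then has a code of at least $b^{3-\varepsilon}$ cells. Take the entropy function of a uniform cell of this code, and divide it by $\log b$. Let $f$ be a limit point of these functions as $\varepsilon\to0$.

The function $f$ is almost entropic. Each variable has rank at most 1, each subgoal is tight, and $f(V)\ge3$. Since $V\subseteq\mathrm{cl}(X_1,X_2,X_3)$, we have a frame of order 3.

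Fix a sequence of moves from the word $w$ to the word $e$. By Lemma 7.2, extend the frame until it has a fresh index for each expansion in this sequence. Represent the current word as a path of arrows from index 1 to index 2, through distinct indices. Let $A$ be the set of all arrows used so far, and $U$ the set of their indices. We maintain that $A$ is connected on $U$ and that
$$f(A)\le|U|-1.$$
Initially $A=\{w_{12}\}$. A contraction replaces $s_{ij},t_{jl}$ on the path by $(u^{-1})_{il}$, which is already in $\mathrm{cl}(A)$. An expansion replaces $(u^{-1})_{il}$ by $s_{ij},t_{jl}$ with $j$ fresh. It raises $|U|$ by 1. It raises $f(A)$ by at most 1, because $t_{jl}\in\mathrm{cl}(s_{ij},(u^{-1})_{il})$.

At the end, $A$ contains both $w_{12}$ and $e_{12}$. The subgoal of type 3 gives $X_1\in\mathrm{cl}(A)$. By (4), $\mathrm{cl}(A)$ then contains $X_j$ for every $j\in U$. So $f(A)\ge|U|$, a contradiction. ∎

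*Proof of Theorem 7.2.* Kharlampovich [Kha] constructed a finitely presented solvable group $G$ with undecidable word problem. Given a word $v$ in its generators, let $\Gamma$ be the free product of $G$ with an infinite cyclic group $\langle y\rangle$. Put $w=vyv^{-1}y^{-1}$, and construct $Q_w$.

If $v=1$ in $G$, then $w$ is trivial, and $\beta(Q_w)>p-3$ by Lemma 7.3.

If $v\ne1$, map $\Gamma$ to the solvable group $\mathbb Z\wr G=\bigl(\bigoplus_{g\in G}\mathbb Z\delta_g\bigr)\rtimes G$ by fixing $G$ and sending $y$ to $\delta_1$. Then $w$ maps to $\delta_v-\delta_1$, which has infinite order. So $\beta(Q_w)=p-3$ by Lemma 7.1.

For $\gamma$, repeat each subgoal three times under different relation names. One selection then produces every demand of $\mathcal I_{Q_w}$, and no selection produces any other demand. The new query therefore has $\gamma=\beta(Q_w)$. ∎

By the remark in Section 5, the stateless exponent is undecidable even for enumerating a 3-uniform sample hypergraph.

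## 8 Conclusions and Open Problems

For large relations with unknown skew, an optimal one-round join can be obtained, up to a factor $k^{o(1)}$ in the load, by hashing as in Shares and merging cells according to index codes. Finding the optimal exponent is equivalent to finding a broadcast rate. Several questions remain.

* We do not know whether $\gamma(Q)<\beta(Q)$ for some query, that is, whether state at the mappers ever improves the exponent.
* Our lower bounds forbid false answers. Do they hold when false answers are allowed with small constant probability?
* What is the exact load with $k^c$ bits of statistics, for $0<c<1$? Theorem 5.1 gives only a lower bound.
* Theorem 6.1 covers stateless mappers. What is its analogue for stateful mappers?
* Theorem 7.2 concerns exact values. Which natural classes of queries have exponents that can be computed efficiently?

## References

[ADSU] F. Afrati, A. Das Sarma, S. Salihoglu, J. Ullman. Upper and lower bounds on the cost of a map-reduce computation. PVLDB, 2013. arXiv:1206.4377.

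[AFU] F. Afrati, D. Fotakis, J. Ullman. Enumerating subgraph instances using map-reduce. ICDE 2013. arXiv:1208.0615.

[AGM] A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. FOCS 2008.

[AHLSW] N. Alon, A. Hassidim, E. Lubetzky, U. Stav, A. Weinstein. Broadcasting with side information. FOCS 2008.

[ANS] M. Abo Khamis, H. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? PODS 2017.

[AU] F. Afrati, J. Ullman. Optimizing joins in a map-reduce environment. EDBT 2010.

[BBJK] Z. Bar-Yossef, Y. Birk, T. S. Jayram, T. Kol. Index coding with side information. FOCS 2006.

[BK] Y. Birk, T. Kol. Informed-source coding-on-demand (ISCOD) over broadcast channels. INFOCOM 1998.

[BKL] A. Blasiak, R. Kleinberg, E. Lubetzky. Lexicographic products and the power of non-linear network coding. FOCS 2011. arXiv:1108.2489.

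[BKS13] P. Beame, P. Koutris, D. Suciu. Communication steps for parallel query processing. PODS 2013. arXiv:1306.5972.

[BKS14] P. Beame, P. Koutris, D. Suciu. Skew in parallel query processing. PODS 2014. arXiv:1401.1872.

[Chen] R. Chen. Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.

[FFK] S. Frisk, A. Fan, P. Koutris. κ-Join: Combining vertex covers for parallel joins. arXiv:2603.10177, 2026.

[Fri] E. Friedgut. Hypergraphs, entropy, and inequalities. American Mathematical Monthly 111, 2004.

[KBS] P. Koutris, P. Beame, D. Suciu. Worst-case optimal algorithms for parallel query processing. ICDT 2016. arXiv:1604.01848.

[Kha] O. Kharlampovich. A finitely presented solvable group with unsolvable word problem. Izv. Akad. Nauk SSSR Ser. Mat. 45, 1981.

[KS] B. Ketsman, D. Suciu. A worst-case optimal multi-round algorithm for parallel computation of conjunctive queries. PODS 2017.

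[KY] L. Kühne, G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

[Li] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461, 2022.

[NPRR] H. Ngo, E. Porat, C. Ré, A. Rudra. Worst-case optimal join algorithms. PODS 2012.

[NRR] H. Ngo, C. Ré, A. Rudra. Skew strikes back: New developments in the theory of join algorithms. SIGMOD Record 42(4), 2013.

[Yas] G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302, 2025.

[Yeu] R. Yeung. *Information Theory and Network Coding*. Springer, 2008.
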